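\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wmin}{w_{\min}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\hT}{\hat T}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Norm}{Norm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Convergence Guarantees\\ for Alternating Rank-$1$ Tensor Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anandkumar, Ge and Janzamin showed that tensor power iteration followed by coordinate descent recovers a random third order tensor of rank $k=o(d^{1.5})$ in $d$ dimensions from a warm start, with error proportional to the noise. We give a short, self-contained proof. The power iteration is controlled by one inequality, and the coordinate descent by one identity for Khatri--Rao products. The probabilistic estimates come from Gaussian concentration and Wick's formula, and no logarithmic factor is lost in the rank or in the error. For very unequal weights the original iteration count makes the statement false, and we give settings under which it holds in the whole stated range. We also derive the global guarantee for $k=O(d)$.
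\end{abstract}

\paragraph{Keywords:} CP decomposition, overcomplete tensors, power iteration, Khatri--Rao product.

\section{Introduction}

Many latent variable models can be learned by writing a moment tensor as a sum of rank-$1$ terms. When there are more terms than dimensions, the components cannot be made orthogonal, and the usual analysis of the tensor power method does not apply.

\citet{AGJ}, henceforth AGJ, handle this regime in two stages. Power iteration brings each estimate close to a component, but leaves a bias caused by the other components. Coordinate descent then subtracts the current estimates of those components, and the bias disappears. Their main theorem (AGJ, Theorem~1) says that this works for random components up to rank $o(d^{1.5})$.

Their analysis of the second stage expands the error into twelve sums. These are grouped into three types and estimated separately, with the help of $2\to4$ norm bounds for the iterates. The probabilistic part uses vector and matrix Bernstein inequalities and results of \citet{GR}. In this paper we show that none of this is needed.

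\subsection{Summary of results}

Theorem~\ref{thm:local} is the local convergence guarantee, with the conditions of AGJ on the rank, the noise, the weights and the initialization. Its error bounds are theirs with $\tilde O$ replaced by $O$. The complete proof is in Appendices~\ref{app:random} and~\ref{app:conv}.

The proof of AGJ treats the ratio $\gamma$ of the largest to the smallest weight as polylogarithmic, although their statement allows it to be polynomial. For polylogarithmic $\gamma$, Corollary~\ref{cor:plain} gives the guarantee for the algorithm they analyze. For polynomial $\gamma$ the statement as printed is false (Remark~\ref{rem:counter}). Theorem~\ref{thm:local} covers that range as well, by changing the number of power steps and weighting one projection. Section~\ref{sec:disc} lists all differences from the printed algorithm.

Theorem~\ref{thm:global} is the global guarantee for $k=O(d)$. We do not treat the symmetric, rectangular or higher order variants.

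\paragraph{Overview of techniques:}
In the second stage, the estimates of two modes enter only through their Khatri--Rao product. For the true components this product is almost an isometry, and the projections in the algorithm keep the estimated product close to it in operator norm. We therefore keep the difference $H$ of the two products as a single matrix and write the update in terms of $H$. The term quadratic in $H$ is the delicate one. One of its factors is an unfolded third order tensor, and unfolding that tensor along the other modes bounds it in one line.

\subsection{Related work}

The closest work is AGJ, and we know of no other proof of their theorem. The algorithm and the two-stage plan are theirs. We also take from them the expansion of a power step around a component, the use of H\"older's inequality for the tensor norm, the role of the Khatri--Rao Gram matrix, the convexity argument for the projections, and the strategy for initialization and clustering. Our main contribution is the treatment of the second stage in Lemma~\ref{lem:round}.

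\citet{Sun} adapt the power iteration analysis to sparse components, and \citet{SV} analyze random initialization for $k=o(d)$. \citet{HZ} give a refinement method for $k<d$. For alternating least squares, \citet{Usch} proves local convergence in an unquantified neighborhood. \citet{Hu} give a quantitative noiseless result, also working with Khatri--Rao products; for third order tensors they need coherence $O(k^{-2})$. Sum-of-squares and spectral algorithms reach rank $d^{1.5}/\polylog d$ without a warm start \citep{MSS,Ding}.

Our probabilistic tools are standard. Lemma~\ref{lem:chevet} is a form of Chevet's inequality, proved by the usual net argument. The moment formula in Lemma~\ref{lem:random} appears in \citet{MR}, and trace computations for random product vectors appear in \citet{AHH}.

\subsection{Notations and tensor preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix or tensor, and $\|\cdot\|_F$ for the Frobenius norm. The notation $f\lesssim g$ means $f=O(g)$ with an absolute constant. Tensors act as trilinear forms, and an argument $I$ leaves a mode free. Thus $(a\otimes b\otimes c)(x,y,I)=\ip{a,x}\ip{b,y}c$. The input is
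\[
\hT=T+\Psi,\qquad T=\sum_{i\in[k]}w_i\,a_i\otimes b_i\otimes c_i,\qquad \psi:=\|\Psi\|,
\]
with unit vectors $a_i,b_i,c_i\in\R^d$ and fixed weights $w_i>0$. These vectors are the columns of $A,B,C$. Put $W:=\Diag(w)$ and $\gamma:=\wmax/\wmin$, and let $T_{\setminus i}$ be $T$ without its $i$-th term. Negating two of $a_i,b_i,c_i$ does not change $T$, so recovery is always meant up to such signs. Two scales occur throughout:
\[
\sigma:=\max\{1,\sqrt{k/d}\},\qquad \xi:=\sigma/\sqrt d,\qquad\text{so that}\qquad
\frac1{\sigma\xi}=\min\Bigl\{\sqrt d,\frac{d^{1.5}}k\Bigr\}.
\]
Let $\Norm(z):=z/\|z\|$, with $\Norm(0)$ any unit vector. For a unit vector $c$ and $\lambda>0$, the triangle inequality gives
\begin{equation}\label{eq:norm}
\bigl|\|z\|-\lambda\bigr|\le\|z-\lambda c\|,\qquad \|\Norm(z)-c\|\le 2\|z-\lambda c\|/\lambda .
\end{equation}

\section{Tensor Decomposition Algorithm}

\subsection{Tensor power iteration}

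A run starts from unit vectors $x,y$, sets $z:=\Norm(\hT(x,y,I))$, and applies $N_1$ times the step
\begin{equation}\label{eq:power}
(x,y,z)\leftarrow\bigl(\Norm(\hT(I,y,z)),\ \Norm(\hT(x,I,z)),\ \Norm(\hT(x,y,I))\bigr).
\end{equation}
It returns the last triple and the weight $\hT(x,y,z)$. In the local guarantee there is one run for each component $i$, and we denote its output by $(\bar a_i,\bar b_i,\bar c_i,\bar w_i)$.

\paragraph{Initialization and clustering procedures:}
The global guarantee uses $L$ runs. Each starts from the top left and right singular vectors of $\hT(I,I,\theta)$, for a fresh $\theta\sim\mathcal N(0,I_d)$. We then repeat the following $k$ times.
\begin{enumerate}
\item Select the remaining triple with the largest $|\hT(x,y,z)|$.
\item Apply $N_1$ further steps to it, and record the result and its weight as $(\bar a_i,\bar b_i,\bar c_i,\bar w_i)$.
\item Discard all triples with $\max\{|\ip{x,\bar a_i}|,|\ip{y,\bar b_i}|,|\ip{z,\bar c_i}|\}>\nu$.
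\end{enumerate}

\subsection{Coordinate descent iteration}

This stage has a radius $r$, a norm cap $\tau$ and a positive diagonal matrix $D$ as parameters. It starts from $\hat w^{(0)}:=\bar w$ and
\begin{equation}\label{eq:anchor}
\hat C^{(0)}\in\argmin\bigl\{\|X\|:\ \|x_i-\bar c_i\|\le r\text{ for all }i\bigr\},
\end{equation}
with $\hat A^{(0)},\hat B^{(0)}$ defined in the same way. Each of $N_2$ rounds computes
\begin{equation}\label{eq:cd}
\tilde z_i:=\hT(\hat a_i,\hat b_i,I)-\sum_{j\ne i}\hat w_j\ip{\hat a_i,\hat a_j}\ip{\hat b_i,\hat b_j}\hat c_j,
\qquad \tilde c_i:=\Norm(\tilde z_i),\qquad \tilde w_i:=\|\tilde z_i\|,
\end{equation}
and computes $\tilde A,\tilde B$ likewise from the same current estimates. The new estimates are obtained by projection.
\begin{enumerate}
\item Let $Q:=\argmin\{\|(X-\tilde C)D\|_F:\|X\|\le\tau\}$.
\item The new $\hat c_i$ is the projection of the $i$-th column of $Q$ onto the ball of radius $2r$ about $\hat c_i^{(0)}$. The other two modes are treated in the same way.
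\item The new $\hat w_i$ is the projection of $\tilde w_i$ onto $[\bar w_i-\wmin r,\ \bar w_i+\wmin r]$.
\end{enumerate}

\subsection{Discussions}\label{sec:disc}

The updates \eqref{eq:power}--\eqref{eq:cd} are those of AGJ. Three details differ from their pseudocode.

\paragraph{Centers and radii:}
Their pseudocode clips around the previous iterate, whereas their proof (AGJ, Lemma~14) clips around the initial one. We follow the proof. For $k\ge d$, our $r$ and $\tau$ will be their $\eta_0\sqrt k/d$ and $\eta_1\sqrt{k/d}$, with $\eta_0\asymp\gamma$ and $\eta_1\asymp1$. For $k<d$ we replace $k$ by $d$ in both. The radius for the weights carries the scale of $w$, as in their Definition~2.

\paragraph{Weighted projection:}
For $D=I$, the matrix $Q$ is obtained by capping the singular values of $\tilde C$ at $\tau$. This is the procedure of AGJ. To reach polynomial $\gamma$ we use $D=\Diag(\bar w)$, which is still a convex program.

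\paragraph{Number of iterations:}
AGJ use one count for both stages. We count them separately, and take no power steps if the start is already as accurate as those steps are guaranteed to make it.

\section{Analysis}

Let $\alpha\ge1$ be a large absolute constant, and let $\zeta>0$ be an absolute constant that is small in terms of $\alpha$. Constants hidden by $\lesssim$ may depend on $\alpha$ but not on $\zeta$. Define the initial accuracy and the accuracy of the first stage by
\[
\epsilon_0:=\frac1{4\alpha\gamma},\qquad \epsilon_1:=\frac\psi\wmin+\alpha\gamma\xi .
\]

\subsection{Local convergence guarantee}

\paragraph{Settings of Algorithm in Theorem~\ref{thm:local}:}
\begin{itemize}
\item Iterations: $N_1=\max\{0,\lceil\log_2(\epsilon_0/(4\epsilon_1))\rceil\}$ and $N_2\ge\log_2(\wmax r/\psi)$. If $4\epsilon_1\le\epsilon_0$, any larger $N_1$ is also allowed.
\item Projections: $r=16\alpha\gamma\xi$, $\tau=\alpha\sigma$ and $D=\Diag(\bar w)$.
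\end{itemize}

\paragraph{Conditions for Theorem~\ref{thm:local}:}
\begin{itemize}
\item Components: all $a_i,b_i,c_i$ are independent and uniform on the unit sphere.
\item Rank and weights: $\gamma\le\zeta\min\{\sqrt d,\ d^{1.5}/k\}$, that is, $\gamma\sigma\xi\le\zeta$.
\item Perturbation: $\psi\le\wmin/6$.
\item Initialization: for each $i$, the $i$-th run starts within distance $\epsilon_0$ of $\pm a_i$ and of $\pm b_i$.
\end{itemize}
These are the conditions of AGJ, where $O(\cdot)$ in a hypothesis means a sufficiently small multiple, as in their Appendix~A. They measure the initial error by the sine of the angle, which agrees with our distance up to a factor $\sqrt2$. The only restriction on the rank is the second condition, so $k=o(d^{1.5})$ is covered.

\begin{theorem}[Local convergence]\label{thm:local}
With probability $1-O(d^{-10})$ over the components, for every perturbation and initialization satisfying these conditions, the output obeys
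\[
\max\bigl\{\|\hat A-A\|_F,\|\hat B-B\|_F,\|\hat C-C\|_F\bigr\}\lesssim\frac{\sqrt k\,\psi}{\wmin},
\qquad \|\hat w-w\|\lesssim\sqrt k\,\psi .
\]
If $\psi=0$, the same bounds hold after $t$ rounds with $2^{-t}\wmax r$ in place of $\psi$.
\end{theorem}

The same argument handles the unweighted projection and a common iteration count.

\begin{corollary}[The algorithm analyzed by AGJ]\label{cor:plain}
Suppose also that $\gamma^2\sigma\xi\le\zeta$. Take $D=I$, and run both stages for any $N\ge\max\{N_1,\log_2(\wmax r/\psi)\}$ iterations. Then the bounds of Theorem~\ref{thm:local} hold with an extra factor $\gamma^2$.
\end{corollary}

For polylogarithmic $\gamma$, the extra hypothesis follows from the rank condition $k=o(d^{1.5}/\polylog d)$ in AGJ's Assumption~(A5), and the extra factor is absorbed by their $\tilde O$. Their count $N=\Theta(\log(1/(\gamma\epsilon_R)))$, with $\epsilon_R=\min\{\psi/\wmin,\tilde O(\gamma\sqrt k/d)\}$, is then sufficient.

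The first stage has the following columnwise guarantee.

\begin{lemma}[Power iteration]\label{lem:power}
In the setting of Theorem~\ref{thm:local}, the vectors $\bar a_i,\bar b_i,\bar c_i$ are within $8\epsilon_1$ of $a_i,b_i,c_i$, and $|\bar w_i-w_i|\le\wmin\min\{4\epsilon_1,1/2\}$.
\end{lemma}

\begin{remark}[The original count fails for polynomial $\gamma$]\label{rem:counter}
Take $k=2$, $w_1=\gamma=d^{1/4}$, $w_2=1$, $s=d^{-1/16}$, exact starting vectors, and
\[
\Psi=s\,(a_1\otimes b_2\otimes c_2+a_2\otimes b_1\otimes c_2+a_2\otimes b_2\otimes c_1).
\]
All conditions of AGJ hold, and their $N$ is of order $\log d$. Inner products between the two components are $\tilde O(d^{-1/2})$. So one step from $(a_2,b_2)$ gives $x=a_2+sa_1+o(s)$, and similarly for $y$ and $z$. Now $\|\hT-\gamma\,a_1\otimes b_1\otimes c_1\|=O(1)$ and $\gamma s^2\to\infty$. From the second step on, both runs are therefore within $o(1)$ of $(a_1,b_1,c_1)$. The second stage moves each column by only $\tilde O(\gamma/\sqrt d)=o(1)$. Thus $a_2$ is lost, although the claimed error is $\tilde O(s)=o(1)$.
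\end{remark}

\subsection{Global convergence guarantee when $k=O(d)$}

\paragraph{Settings of Algorithm in Theorem~\ref{thm:global}:}
We use the settings above, with $\nu=\epsilon_0^2/(16\gamma\tau^2)$ and $L\ge k^{\alpha'\gamma^4\sigma^4}$ for a large absolute constant $\alpha'$.

\paragraph{Conditions for Theorem~\ref{thm:global}:}
The components are random as above, $2\le k\le\beta d$ for a constant $\beta$, and $d$ is large in terms of $\beta$. Moreover $\psi\le\wmin\sqrt{(\log k)/d}$ and $\gamma\le d^{1/20}$. (AGJ prove their clustering step for bounded $\gamma$.)

\begin{theorem}[Global convergence]\label{thm:global}
With probability at least $1-O(d^{-10})-e^{-k}$, the conclusions of Theorem~\ref{thm:local} and Corollary~\ref{cor:plain} hold after relabeling the components.
\end{theorem}

\subsection{Proof outline}

Appendix~\ref{app:random} lists four properties of the components and shows that they hold with high probability. Given these, the local guarantee is deterministic. Appendix~\ref{app:conv} shows that a power step halves the columnwise error, up to an additive $O(\epsilon_1)$. It then shows that a round of coordinate descent halves a weighted Frobenius error, up to an additive $O(\sqrt k\psi)$. Appendices~\ref{app:svd} and~\ref{app:cluster} are needed only for Theorem~\ref{thm:global}.

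\appendix
\section*{Appendix}
\subsection*{More Matrix Notations}

We write $*$ for the entrywise product, and $\off(M)$ for $M$ with its diagonal set to zero. Note that $\|\off(M)\|\le2\|M-I\|$. The Khatri--Rao product $X\odot Y$ has columns $x_i\otimes y_i$. Since $\|(X\odot Y)v\|=\|X\Diag(v)Y^\top\|_F$, we have the classical bound
\begin{equation}\label{eq:schur}
\|X\odot Y\|=\|Y\odot X\|\le\|Y\|\,\max_i\|x_i\|.
\end{equation}

\section{Deterministic Assumptions}\label{app:random}

Put $\rho:=\sqrt{(\log d)/d}$ and $\mu:=\xi+\rho$. From $\sigma\xi\le1$ and $\rho^2\le d^{-1/2}$ we get
\begin{equation}\label{eq:scales}
\mu^2\le4\xi,\qquad \sigma\mu\le2\sqrt{\sigma\xi}.
\end{equation}
Let $s_i^A$ be the vector $A^\top a_i$ with its $i$-th entry set to zero, and define $s_i^B,s_i^C$ likewise. We use the following properties, for all $i$ and all permutations of the three modes.
\begin{itemize}
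\item[(A1)] $\|A\|\lesssim\sigma$, \ $\|s_i^A\|_\infty\lesssim\rho$, \ and \ $\|T\|,\|T_{\setminus i}\|\lesssim\wmax$.
\item[(A2)] $\|B\Diag(s_i^A)\|\lesssim\mu$.
\item[(A3)] $\|T_{\setminus i}(a_i,I,I)\|\lesssim\wmax\mu$ \ and \ $\|T_{\setminus i}(a_i,b_i,I)\|\lesssim\wmax\xi$.
\item[(A4)] $\|(A\odot B)^\top(A\odot B)-I\|\le\sqrt{\sigma\xi}$.
\end{itemize}
They are unaffected by negating two of $a_i,b_i,c_i$. We take $\alpha$ large enough that $\|A\|,\|B\|,\|C\|\le\tau$.

\subsection{Random matrices satisfy the deterministic assumptions}

We use Gaussian concentration in the following form \citep[Theorem~5.5]{BLM}: if $g$ is a standard Gaussian vector and $\phi$ is $\ell$-Lipschitz, then $\E e^{\lambda\phi(g)}\le e^{\lambda\E\phi(g)+\lambda^2\ell^2/2}$ for all $\lambda$.

\begin{lemma}\label{lem:chevet}
Let $X\in\R^{d\times k}$ have independent uniform unit columns. Let $\phi$ be a seminorm on $\R^k$ with $\phi(v)\le\ell\|v\|$, and let $g\sim\mathcal N(0,I_k)$.
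\begin{itemize}
\item[(a)] For a fixed unit vector $u$ and $t>0$, we have $\phi(X^\top u)\le2(\E\phi(g)+\ell t)/\sqrt d$ with probability at least $1-e^{-t^2/2}$.
\item[(b)] With probability at least $1-e^{-d}$, we have $\sup_{\|u\|=1}\phi(X^\top u)\lesssim\ell+\E\phi(g)/\sqrt d$.
\end{itemize}
In particular, for a matrix $M$ independent of $X$, with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:chevet}
\|MX^\top\|\lesssim\|M\|+\|M\|_F/\sqrt d .
\end{equation}
\end{lemma}

\begin{proof}
Obtain $X$ by normalizing the columns of a standard Gaussian matrix $G$. The column lengths are independent of $X$ and have mean $\chi\ge\sqrt d/2$, so $\E[G\mid X]=\chi X$. As $G^\top u$ is standard Gaussian, Jensen's inequality gives $\E e^{\lambda\chi\phi(X^\top u)}\le\E e^{\lambda\phi(g)}$ for $\lambda>0$. Gaussian concentration and Markov's inequality now give (a).

For (b), apply (a) with $t=3\sqrt d$ on a $1/2$-net of the sphere of size at most $5^d$. The supremum of a seminorm over the sphere is at most twice its maximum over this net. For \eqref{eq:chevet}, take $\phi(v)=\|Mv\|$.
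\end{proof}

\begin{lemma}\label{lem:random}
If $k\le d^{1.5}$, then (A1)--(A4) hold with probability $1-O(d^{-10})$.
\end{lemma}

\begin{proof}
\emph{(A1).} Taking $M=I$ in \eqref{eq:chevet} gives $\|A\|\lesssim\sigma$, and hence $\|s_i^A\|\lesssim\sigma$. Condition on $a_i$ and apply Lemma~\ref{lem:chevet}(a) to the other columns, with $t=5\sqrt{\log d}$ and the $\ell_\infty$ and $\ell_4$ norms. This gives
\[
\|s_i^A\|_\infty\lesssim\rho,\qquad \|s_i^A\|_4\lesssim(k^{1/4}+\sqrt{\log d})/\sqrt d\lesssim\sqrt\xi .
\]
Lemma~\ref{lem:chevet}(b) with the $\ell_3$ norm gives $\|A^\top x\|_3\lesssim1+k^{1/3}/\sqrt d\le2$ for all unit $x$. By H\"older's inequality, $|T(x,y,z)|$ and $|T_{\setminus i}(x,y,z)|$ are at most $\wmax\|A^\top x\|_3\|B^\top y\|_3\|C^\top z\|_3\lesssim\wmax$.

\emph{(A2) and (A3).} Apply \eqref{eq:chevet} three times. In each case $M$ is independent of $X$.
\begin{itemize}
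\item Take $X=B$ and $M=\Diag(s_i^A)$. Then $\|M\|\lesssim\rho$ and $\|M\|_F\lesssim\sigma$, which gives (A2).
\item Take $X=C$ and $M=B\Diag(s_i^A)W$. Then $MC^\top=T_{\setminus i}(a_i,I,I)$, with $\|M\|\lesssim\wmax\mu$ and $\|M\|_F\lesssim\wmax\sigma$.
\item Take $X=C$ and the row vector $M=(s_i^A*s_i^B)^\top W$. Then $CM^\top=T_{\setminus i}(a_i,b_i,I)$, with $\|M\|=\|M\|_F\le\wmax\|s_i^A\|_4\|s_i^B\|_4\lesssim\wmax\xi$.
\end{itemize}
So far we have used $O(k)$ events, each failing with probability $O(d^{-12})$.

\emph{(A4).} Let $J:=(A\odot B)^\top(A\odot B)-I$ and $m:=23$. The diagonal of $J$ is zero, and $J_{ij}=\ip{a_i,a_j}\ip{b_i,b_j}$ otherwise. Since $A$ and $B$ are independent with the same law,
\[
\E\tr J^{2m}=\sum_\omega p(\omega)^2,\qquad p(\omega):=\E\prod_{t=1}^{2m}\ip{a_{i_t},a_{i_{t+1}}}.
\]
Here $\omega=(i_1,\dots,i_{2m},i_{2m+1}=i_1)$ ranges over closed walks with $i_t\ne i_{t+1}$. View $\omega$ as a connected multigraph with $2m$ edges and $v$ vertices.

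Replacing the $a_i$ by standard Gaussian vectors multiplies $p(\omega)$ by a product of even moments of their lengths. This product is at least $d^{2m}$ by Jensen's inequality. By Wick's formula, the Gaussian expectation is a sum over the $O(1)$ ways of pairing the edge-ends at each vertex. A pairing splits the edges into some number $l$ of closed trails. Each trail carries one free coordinate index, so the pairing contributes $d^{l}$.

There are no loops, so $l\le m$. Deleting one edge from each trail leaves the graph connected, so $l\le2m-v+1$. Hence $0\le p(\omega)\lesssim d^{-\max\{m,v-1\}}$. There are $O(k^v)$ walks with $v$ vertices, and $k/d^2\le\xi^2\le1$. Therefore
\[
\E\tr J^{2m}\lesssim\sum_{v\le2m}k^vd^{-2\max\{m,v-1\}}\lesssim k(k/d^2)^m\le k\xi^{2m}.
\]
By Markov's inequality, $\Pr[\|J\|^2>\sigma\xi]\lesssim k(\xi/\sigma)^m=kd^{-m/2}\le d^{-10}$.
\end{proof}

\section{Proof of the Local Convergence Results}\label{app:conv}

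From now on we assume (A1)--(A4).

\subsection{Convergence of tensor power iteration}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Choose the signs of $a_i,b_i$ to match the starting vectors. Let $x,y$ be unit vectors within $\epsilon\le\epsilon_0$ of $a_i,b_i$. Since $\ip{x,a_i}=1-\|x-a_i\|^2/2$, the $i$-th term of $T$ contributes $w_ic_i$ to $T(x,y,I)$, up to an error $w_i\epsilon^2$. Expanding the other terms around $(a_i,b_i)$ and using (A1), (A3) and \eqref{eq:scales},
\[
\|T_{\setminus i}(x,y,I)\|\lesssim\wmax(\xi+\mu\epsilon+\epsilon^2)\lesssim\wmax(\xi+\epsilon^2).
\]
So if $\alpha$ is large enough,
\begin{equation}\label{eq:step}
\|\hT(x,y,I)-w_ic_i\|\le\psi+\alpha\wmax(\xi+\epsilon^2)\le\wmin(\epsilon_1+\epsilon/4).
\end{equation}
By \eqref{eq:norm}, an update in any mode turns an error $\epsilon\le\epsilon_0$ into an error at most $2\epsilon_1+\epsilon/2$.

Suppose $4\epsilon_1\le\epsilon_0$. By induction, all three errors after $t$ steps are at most $\min\{\epsilon_0,\,4\epsilon_1+2^{-t}\epsilon_0\}$. After $N_1$ steps they are at most $\epsilon:=\min\{\epsilon_0,8\epsilon_1\}$. Taking the inner product with $\bar c_i$ in \eqref{eq:step} gives
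\[
|\bar w_i-w_i|\le\wmin(\epsilon_1+\epsilon/4)+\wmax\epsilon^2/2\le4\wmin\epsilon_1\le\wmin/4 .
\]

Suppose instead $4\epsilon_1>\epsilon_0$, so that $N_1=0$. The errors of $\bar a_i,\bar b_i$ are at most $\epsilon_0<4\epsilon_1$, and that of $\bar c_i$ is at most $2\epsilon_1+\epsilon_0/2<4\epsilon_1$. Here $\bar w_i=\|\hT(\bar a_i,\bar b_i,I)\|$, so \eqref{eq:step} gives $|\bar w_i-w_i|\le2\wmin\epsilon_1$. Finally, $2\epsilon_1\le1/3+2\alpha\zeta\le1/2$.
\end{proof}

\subsection{Convergence of removing residual error}

Following AGJ, call the estimates \emph{nice} if every column of $\hat A,\hat B,\hat C$ is within $4r$ of the true column and $\|\hat A\|,\|\hat B\|,\|\hat C\|\le2\tau$. The columns need not have unit length. We measure the error by
\[
\Phi:=\max\bigl\{\|(\hat A-A)W\|_F,\ \|(\hat B-B)W\|_F,\ \|(\hat C-C)W\|_F,\ \|\hat w-w\|/24\bigr\}.
\]
Put $q:=r\tau+\sqrt{\sigma\xi}$. Since $r\tau=16\alpha^2\gamma\sigma\xi$, we can make $q$ as small as we wish by the choice of $\zeta$. In particular, we assume $r\le r\tau\le1/48$.

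\begin{lemma}[One round before projection]\label{lem:round}
If the estimates are nice, then the update \eqref{eq:cd} satisfies
\[
\|(\tilde C-C)W\|_F\lesssim q\Phi+\sqrt k\psi,\qquad \|\tilde w-w\|\le6\Phi+O(q\Phi+\sqrt k\psi).
\]
\end{lemma}

\begin{proof}
Write $U:=\hat A-A$, $V:=\hat B-B$, $Z:=CW$ and $\hat Z:=\hat C\Diag(\hat w)$. Let
\[
K:=A\odot B,\qquad \hat K:=\hat A\odot\hat B,\qquad H:=\hat K-K=U\odot B+\hat A\odot V .
\]
By \eqref{eq:schur}, $\|H\|\le12r\tau\le1/4$. Together with (A4), this gives $\|\hat K^\top\hat K-I\|\lesssim q$. In the same way, $K$, $B\odot C$ and $\hat A\odot C$ have norm at most $2$.

Let $P$ be the matrix with columns $\Psi(\hat a_i,\hat b_i,I)$. In matrix form, \eqref{eq:cd} reads
\[
\tilde Z=ZK^\top\hat K-\hat Z\off(\hat K^\top\hat K)+P .
\]
Substitute $K^\top\hat K=\hat K^\top\hat K-H^\top K-H^\top H$, and let $\Lambda=\Diag(\lambda_1,\dots,\lambda_k)$ be the diagonal part of $\hat K^\top\hat K-H^\top K$. We obtain the identity
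\begin{equation}\label{eq:identity}
R:=\tilde Z-Z\Lambda=(Z-\hat Z)\off(\hat K^\top\hat K)-Z\off(H^\top K)-ZH^\top H+P .
\end{equation}
We bound the four terms in Frobenius norm.

The first term is $O(q\Phi)$, because $\|Z-\hat Z\|_F\lesssim\Phi$. The last is at most $2\sqrt k\psi$.

For the second term, note that $h_j=u_j\otimes b_j+a_j\otimes v_j+u_j\otimes v_j$. So the $j$-th row of $\off(H^\top K)$ has norm at most
\[
\|\Diag(s_j^B)A^\top u_j\|+\|\Diag(s_j^A)B^\top v_j\|+\|K\|\|u_j\|\|v_j\|\lesssim(\mu+r)(\|u_j\|+\|v_j\|),
\]
by (A2). With \eqref{eq:scales}, the term is at most $\|C\|\,\|W\off(H^\top K)\|_F\lesssim\sigma(\mu+r)\Phi\lesssim q\Phi$.

For the third term, $ZH^\top$ is an unfolding of the tensor
\[
\sum_jw_j\,u_j\otimes b_j\otimes c_j+\sum_jw_j\,\hat a_j\otimes v_j\otimes c_j .
\]
The Frobenius norm does not depend on the unfolding. Unfold the first sum along the first mode and the second sum along the second mode:
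\[
\|ZH^\top\|_F\le\|UW(B\odot C)^\top\|_F+\|VW(\hat A\odot C)^\top\|_F\le4\Phi .
\]
So the third term is at most $4\Phi\|H\|\lesssim q\Phi$. Altogether, $\|R\|_F\lesssim q\Phi+\sqrt k\psi$.

It remains to normalize. We have $\lambda_i=1+\ip{h_i,a_i\otimes b_i}+\|h_i\|^2$, so $|\lambda_i-1|\le2\|h_i\|\le1/2$. Since $\tilde z_i=\lambda_iw_ic_i+R_i$, where $R_i$ is the $i$-th column of $R$, inequality \eqref{eq:norm} gives
\[
w_i\|\tilde c_i-c_i\|\le4\|R_i\|,\qquad |\tilde w_i-w_i|\le2w_i\|h_i\|+\|R_i\| .
\]
Take $\ell_2$ norms over $i$, and use $\|HW\|_F\le\|UW\|_F+2\|VW\|_F\le3\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
First suppose $\psi/\wmin>\alpha\gamma\xi$. Then $\epsilon_1$ and $r$ are $O(\psi/\wmin)$. The second stage moves each column by at most $3r$ and each weight by at most $\wmin r$, so Lemma~\ref{lem:power} already gives the result.

Now suppose $\psi/\wmin\le\alpha\gamma\xi$, so that $8\epsilon_1\le r$. By Lemma~\ref{lem:power}, $C$ is feasible in \eqref{eq:anchor}. Hence $\|\hat C^{(0)}\|\le\tau$ and $\|\hat c_i^{(0)}-c_i\|\le2r$, and likewise in the other modes. Also $|\bar w_i-w_i|\le\wmin r$. So every set onto which the algorithm projects is convex and contains the corresponding true value.

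All iterates are nice. Their columns are within $2r+2r$ of the true ones. Each new $\hat C$ equals $\hat C^{(0)}(I-\Theta)+Q\Theta$ for a diagonal $\Theta$ with entries in $[0,1]$, so $\|\hat C\|\le2\tau$.

A Euclidean projection onto a convex set does not increase the distance to any point of that set. Thus the clipping steps increase no column or weight error, and $\|(Q-C)D\|_F\le\|(\tilde C-C)D\|_F$. It follows that
\[
\|(Q-C)W\|_F\le\kappa\|(\tilde C-C)W\|_F,\qquad \kappa:=\frac{\max_iD_{ii}/w_i}{\min_iD_{ii}/w_i},
\]
and $\kappa\le3$ by Lemma~\ref{lem:power}. Applying Lemma~\ref{lem:round} in each mode, the error after one more round satisfies
\[
\Phi_{t+1}\le\Phi_t/4+O(\kappa q\Phi_t+\kappa\sqrt k\psi)\le\Phi_t/2+O(\kappa\sqrt k\psi),
\]
provided $\zeta$ is small. Since $\Phi_0\le2\sqrt k\,\wmax r$, we get $\Phi_t\lesssim\sqrt k\,(2^{-t}\wmax r+\kappa\psi)$. The theorem follows from $\|\hat A-A\|_F\le\Phi/\wmin$ and $\|\hat w-w\|\le24\Phi$.
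\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
If $4\epsilon_1\le\epsilon_0$, the proof above applies with $\kappa=\gamma$, because $\gamma q\le16\alpha^2\zeta+\sqrt\zeta$. Otherwise, since $\alpha\gamma\xi\le\alpha\zeta/\gamma\le\epsilon_0/8$, we have $\psi\gtrsim\wmin/\gamma$. The claimed bounds then hold for any output whose columns have norm $O(1)$ and whose weights are $O(\wmax)$. The algorithm always produces such an output, as $\|\hT\|\lesssim\wmax$.
\end{proof}

\section{SVD Initialization Result}\label{app:svd}

In the last two appendices we assume the conditions of Theorem~\ref{thm:global}. They imply $\sigma=O(1)$, $\nu\asymp\gamma^{-3}$ and
\begin{equation}\label{eq:small}
\gamma^2\sigma\xi=o(1),\qquad \epsilon_1\lesssim\gamma\mu=o(\nu),\qquad \rho/\nu^2=o(\epsilon_0^2),\qquad \nu\le\epsilon_0^2 .
\end{equation}

\begin{lemma}\label{lem:svd}
With probability at least $1-e^{-k}$, for every $i$ some run starts within $\epsilon_0$ of $\pm a_i$ and of $\pm b_i$.
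\end{lemma}

\begin{proof}
Fix $i$ and write $\theta=tc_i+\theta'$, where $t\sim\mathcal N(0,1)$ and $\theta'\perp c_i$ are independent. Then
\[
\E\|\hT(I,I,\theta')\|\le\wmax\|A\|\|B\|\,\E\|C^\top\theta'\|_\infty+\psi\sqrt d\lesssim\wmax\sigma^2\sqrt{\log k}.
\]
With probability at least $1/2$, the norm is at most twice its mean. In that case, for $t>0$, (A3) gives
\[
\frac{\hT(I,I,\theta)}{tw_i}=a_ib_i^\top+Y,\qquad \|Y\|\lesssim\gamma\mu+\frac{\gamma\sigma^2\sqrt{\log k}}t .
\]
By \eqref{eq:small}, $\|Y\|\le\epsilon_0/4$ once $t$ exceeds a large constant times $\gamma^2\sigma^2\sqrt{\log k}$. So $\|Y\|\le\epsilon_0/4$ with probability $p\ge k^{-O(\gamma^4\sigma^4)}$.

On this event, let $x,y$ be top singular vectors of $a_ib_i^\top+Y$, with singular value $s\ge1-\|Y\|$. From $sx=\ip{b_i,y}a_i+Yy$, the part of $x$ orthogonal to $a_i$ has norm at most $\|Y\|/s\le\epsilon_0/2$. Hence $x$ is within $\epsilon_0$ of $\pm a_i$, and the same argument applies to $y$.

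For large $\alpha'$ we have $Lp\ge2k$. The probability that some $i$ is missed is then at most $ke^{-2k}\le e^{-k}$.
\end{proof}

\section{Clustering Process}\label{app:cluster}

\begin{lemma}\label{lem:cluster}
On the event of Lemma~\ref{lem:svd}, the $k$ recorded outputs satisfy the conclusion of Lemma~\ref{lem:power}, after relabeling.
\end{lemma}

\begin{proof}
Suppose the outputs recorded so far satisfy this conclusion for distinct components, which we call \emph{found}. Since $8\epsilon_1+O(\rho)<\nu$, two facts follow. First, every remaining triple $(x,y,z)$ has $|\ip{x,a_j}|\le2\nu$ for all found $j$. Second, the runs that Lemma~\ref{lem:svd} provides for the other components have not been discarded.

Let $w_*$ be the largest weight of a component not yet found. Comparing with the run for that component and using Lemma~\ref{lem:power}, the selected triple has $|T(x,y,z)|\ge w_*(1-5\epsilon_1)$. Put
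\[
p_j:=|\ip{x,a_j}\ip{y,b_j}\ip{z,c_j}|,\qquad S:=\{j:|\ip{x,a_j}|>2\nu\}.
\]
The set $S$ contains no found component, and $|S|\le\tau^2/\nu^2$. By Cauchy--Schwarz, $\sum_{j\notin S}w_jp_j\le2\nu\wmax\tau^2=\wmin\epsilon_0^2/8$. Therefore
\[
\sum_{j\in S}p_j\ge1-5\epsilon_1-\epsilon_0^2/8 .
\]
On the other hand, the AM--GM inequality and Gershgorin's theorem give
\[
\sum_{j\in S}p_j^{2/3}\le\frac13\sum_{j\in S}\bigl(\ip{x,a_j}^2+\ip{y,b_j}^2+\ip{z,c_j}^2\bigr)\le1+O(|S|\rho).
\]
Dividing the two bounds and using \eqref{eq:small}, some $j\in S$ has $p_j^{1/3}\ge1-\epsilon_0^2/6$. Then $p_j\ge1-\epsilon_0^2/2$, so $x,y,z$ are within $\epsilon_0$ of $\pm a_j,\pm b_j,\pm c_j$.

Each update in \eqref{eq:power} is odd in each argument. So the recursion in the proof of Lemma~\ref{lem:power} applies to errors measured up to sign, and after one step the three signs have product $+1$. As $\epsilon_1=o(\epsilon_0)$, we have $N_1\ge1$. The recorded output therefore satisfies the conclusion of Lemma~\ref{lem:power} for the new component $j$.
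\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The analysis of the second stage uses the first stage only through the conclusion of Lemma~\ref{lem:power}. Lemmas~\ref{lem:svd} and~\ref{lem:cluster} supply that conclusion.
\end{proof}

\end{document}
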